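# A Staircase Is Not a Cliff: Near-Optimal Bounds for Private PCA with Extra Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork, Talwar, Thakurta and Zhang showed that a differentially private rank-$k$ subspace for rows in the unit ball of $\mathbb R^n$ loses about $k\sqrt n$ variance in the worst case. We determine how much of this loss can be avoided if the mechanism may return a larger subspace, of dimension $n-r$, and may leave $\alpha$ times the optimal rank-$k$ residual. For $k\le n/2$, $\epsilon\le1$ and $\delta\le c\epsilon/n^2$, the optimal expected additive error is
$$\frac{kr}{\epsilon n}\left(\sqrt{\min(k,r)}+\frac{r}{\sqrt{\alpha n}}\right),$$
up to factors polylogarithmic in $\alpha n/\delta$.

The first term survives every polynomial $\alpha$. It comes from a spectrum that descends in many small steps, which is much harder for a private mechanism than a single drop of the same height. The same construction shows that privately estimating a Gaussian covariance matrix to within a spectral factor as large as $2^{n^{o(1)}}$ still takes $n^{3/2-o(1)}/\epsilon$ samples.

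## 1 Introduction

Let the rows of $A\in\mathbb R^{m\times n}$ be the records of $m$ individuals, each of norm at most one. Dwork, Talwar, Thakurta and Zhang [10] proved that adding Gaussian noise to $A^TA$ yields a private rank-$k$ subspace whose captured variance is within $\widetilde O(k\sqrt n)$ of optimal. They also proved a nearly matching lower bound.

Their motivation was dimension reduction for data that lie close to a low-dimensional subspace. For that purpose two concessions cost little. One can keep $k'>k$ dimensions, as [10, Theorem 5] does to exploit a gap between non-adjacent singular values. One can also accept $\alpha$ times the optimal residual, since that residual is small. We ask how far these concessions lower the $k\sqrt n$ barrier, and answer the question for all $k\le n/2$ up to logarithmic factors.

**Extra Dimensions:** Keeping half of all dimensions does not help. The error falls only when the number $r=n-k'$ of *discarded* dimensions is much smaller than $n$. For $\alpha=1$, constant $\epsilon$ and sufficiently small inverse-polynomial $\delta$, there are three regimes.

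| Discarded dimensions | Optimal expected loss, up to logarithms |
|---|---|
| $r\ge\sqrt{kn}$ | $kr^2/n^{3/2}$ |
| $k\le r\le\sqrt{kn}$ | $k^{3/2}r/n$ |
| $r\le k$ | $kr^{3/2}/n$ |

For example, a mechanism that loses only $\widetilde O(1)$ per principal component can discard about $n^{3/4}$ dimensions if $k\le\sqrt n$, and about $n^{2/3}$ if $k\ge n^{2/3}$.

**Multiplicative Slack:** For $k'=k$ the optimal error is about $k\sqrt{k+n/\alpha}$. Slack therefore replaces the ambient dimension by $k+n/\alpha$. A term of order $k^{3/2}$ remains even for $\alpha=n^{100}$, although error $\widetilde O(k)$ is attainable when the data have rank at most $k$ exactly.

**Staircases:** When a Gaussian has a large polynomial ratio between its $k$-th and $(k+1)$-st eigenvalues, $\widetilde O(k)$ samples suffice to learn its top subspace privately [20]. We spread the same ratio over $L=O(\log n)$ steps, each of constant height. A useful output treats the top step differently from the bottom one. It must therefore distinguish some two consecutive steps, and a fingerprinting argument at that place forces about $k^{3/2}/L$ samples.

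## 2 Preliminaries

### 2.1 Notations and definitions

We write the rows of $A$ as column vectors $a_i$. Two matrices are neighbors if one is obtained from the other by adding a row. A mechanism is $(\epsilon,\delta)$-private if its outputs $O,O'$ on neighbors satisfy $\Pr[O\in E]\le e^\epsilon\Pr[O'\in E]+\delta$ for every event $E$.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/3$ and $\Delta=\ln(1/\delta)/\epsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line. The optimal residual is $\rho_k(A)=\sum_{j>k}\sigma_j(A)^2$, abbreviated to $\rho$. Whenever $k$ appears, $1\le k\le n/2$ and $1\le r\le n-k$.

**Definition 1.** Suppose a mechanism outputs a subspace of dimension $n-r$, and let $P$ be the rank-$r$ projector onto its orthogonal complement. The mechanism is *$(\alpha,\beta)$-accurate*, for $\alpha\ge1$, if every $A$ with rows in the unit ball satisfies
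$$\mathbb E\|AP\|_F^2\le\alpha\rho_k(A)+\beta .$$

For $\alpha=1$ this says that the expected captured variance is within $\beta$ of that of the best rank-$k$ subspace. Put
$$\Phi=\frac{kr}{n}\left(\sqrt{\min(k,r)}+\frac r{\sqrt{\alpha n}}\right).$$

### 2.2 Background on random matrices

We use two standard facts.

**(F1)** If $G$ is a $t\times p$ standard Gaussian matrix and $t\ge p+2$, then $\mathbb E(G^TG)^{-1}=I/(t-p-1)$.

**(F2)** Let $R$ consist of $n'$ rows of a Haar orthogonal $n\times n$ matrix, and let $\nu^2=n'/n$. Then $\mathbb E\|Ru\|^4\le3\nu^4$ for every unit vector $u$. If $V$ has at most $n'$ orthonormal columns, then $\mathbb E\|RV\|_2^4\le C\nu^4$.

The last bound follows by integrating the net estimate $\Pr[\|RV\|_2>2t]\le2\cdot81^{n'}e^{-nt^2/2}$.

### 2.3 Basic tools in differential privacy

For outputs $O,O'$ on neighbors, integrating the definition of privacy gives
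$$\mathbb Ef(O)\le e^\epsilon\,\mathbb Ef(O')+\delta b\qquad\text{if }0\le f\le b. \tag{1}$$
Applying (1) in both directions to the positive and negative parts of $f$ gives
$$|\mathbb Ef(O)-\mathbb Ef(O')|\le2\epsilon\,\mathbb E|f(O')|+2\delta b\qquad\text{if }|f|\le b. \tag{2}$$

**Theorem 2** (Gaussian mechanism [10]). *For rows in the unit ball of $\mathbb R^p$ and $k\le p$, an $(\epsilon,\delta)$-private mechanism outputs a rank-$k$ subspace with expected residual at most $\rho+Ck\sqrt p\,\Delta$.*

Indeed, the proof of [10, Theorem 4] bounds the excess by $2k$ times the spectral norm of the noise. We also use the following standard lemma, proved in Appendix A.

**Lemma 3** (Gaussian samples). *Let $F,F'\succ0$ satisfy $\|F'^{-1/2}(F-F')F'^{-1/2}\|_F\le c/(\sqrt t\,\Delta)$. Then $t$ independent samples from $\mathcal N(0,F)$ and $t$ from $\mathcal N(0,F')$ are $(\epsilon/2,\delta/2)$-indistinguishable, in both directions.*

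### 2.4 Summary of main results

**Main Result 1** (Theorems 8 and 10, informal version). *Let $k\le n/2$ and $\delta\le c\epsilon/n^2$. The least $\beta$ for which a private $(\alpha,\beta)$-accurate mechanism exists is $\Phi/\epsilon$, up to factors polylogarithmic in $\alpha n/\delta$.*

**Main Result 2** (Theorem 14, informal version). *Let $\delta\le\epsilon/n^2$ and $Ld\le n/2$. There is a family of Gaussians with $\lambda_d/\lambda_{Ld}=4^{L-1}$ on which $\Omega(d^{3/2}/(L\epsilon))$ samples are needed to privately find even an $n/2$-dimensional subspace that nearly contains the top $d$ eigenvectors.*

**Main Result 3** (Corollary 15, informal version). *Let $\delta\le\epsilon/n^2$ and $\log(2\alpha)\le cn$. Privately finding $\widehat\Sigma$ with $\Sigma\preceq\widehat\Sigma\preceq\alpha\Sigma$ takes $\Omega(n^{3/2}/(\epsilon\log^{5/2}(2\alpha)))$ samples from $\mathcal N(0,\Sigma)$.*

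We do not treat $k>n/2$, and we do not determine the exact powers of the logarithms.

### 2.5 Detailed comparison to prior work

**Private PCA and subspace estimation.** The worst-case bounds of [10] concern $\alpha=1$ and $k'=k$. Singhal and Steinke [20] obtain dimension-free sample bounds under a large adjacent eigenvalue ratio. Tsfadia [21] gives upper and lower bounds for arbitrary data whose tail is small relative to $\sigma_k$. Peter, Tsfadia and Ullman [19] prove fingerprinting bounds that degrade smoothly with an approximation factor, and Cai, Xia and Zha [6] treat spiked covariances. These are the closest works, and our two-level instance in Section 5.2 adapts their kind of lower bound to arbitrary output dimension.

Upadhyay [22] studies multiplicative error for low-rank factorization under other neighboring relations. Recent improvements on [10] use incoherence [9] or distributional assumptions [12]. To our knowledge, the trade-off $\Phi$ and the staircase bound are new.

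**Covariance estimation.** Kamath, Mouzakis and Singhal [15] and Narayanan [18] prove lower bounds of order $n^{3/2}$ for spectral error that is constant or smaller. Main Result 3 permits much larger error. The preconditioner of Kamath, Li, Singhal and Ullman [14] matches it up to logarithmic factors.

**Borrowed techniques.** Our lower bounds use fingerprinting [4] in its integration-by-parts form, the score attack [5]. Releasing Gaussian samples with a data-dependent covariance goes back to Blocki et al. [2]; see also [1]. Brown, Hopkins and Smith [3] stabilize a covariance by controlling leverage scores. Our weights define a regularized M-estimator of scatter in the sense of Maronna [17], computed by an iteration like the one for Lewis weights [7]. The analysis of the sampled span follows Halko, Martinsson and Tropp [13].

## 3 Private Subspace Computation with Multiplicative Slack

We begin with $k'=k$.

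**Theorem 4.** *For $r=n-k$ and every $\alpha\ge1$, there is an $(\epsilon,\delta)$-private $(\alpha,\beta)$-accurate mechanism with*
$$\beta\le Ck\sqrt{k+n/\alpha}\;\Delta\ln\big(e\min(\alpha,n)\big).$$

For $\alpha<4$ this follows from Theorem 2. Otherwise we run Algorithm 1 with $\alpha_0=\min(\alpha/4,n)$. It reduces the weight of rows with high leverage, samples a subspace of dimension $O(k)$, and applies the Gaussian mechanism inside that subspace.

---
**Algorithm 1** Reweight, sample and refine

**Input:** $A$, $k$, slack $\alpha_0\ge1$, privacy parameters $\epsilon,\delta$.

1. Set $\theta=1/\ln(e\alpha_0)$, $\tau=c\theta/(\sqrt k\Delta)$ and $\mu=1/(\alpha_0\tau)$. Let $\psi(t)=1$ for $t\le\tau$, and $\psi(t)=(\tau/t)^{1-\theta}$ for $t>\tau$.
2. Let $M$ be the limit of the iterates, started at $\mu I$, of
$$\Gamma(M)=\mu I+\sum_i\psi(a_i^TM^{-1}a_i)\,a_ia_i^T .$$
3. Draw $2k+1$ independent vectors from $\mathcal N(0,F)$, where $F=M^2+M/\tau$. Let $B$ be an orthonormal basis of their span.
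4. Apply Theorem 2 to $AB$ with parameters $(\epsilon/2,\delta/2)$. Output the resulting subspace, embedded in $\mathbb R^n$ by $B$.
---

The map $\Gamma$ is continuous and monotone in the semidefinite order, and $\mu I\preceq\Gamma(M)\preceq\mu I+A^TA$. The iterates therefore increase to a fixed point. They converge geometrically, since $\Gamma(sM)\preceq s^{1-\theta}\Gamma(M)$ for $s\ge1$.

Write $\ell_i=a_i^TM^{-1}a_i$, $w_i=\psi(\ell_i)$ and $\varphi(t)=t\psi(t)$. The function $\varphi$ is increasing. Since $\ell_i\le1/\mu=\alpha_0\tau$, we have $\varphi(\ell_i)\le\tau\alpha_0^\theta\le e\tau$. Multiplying $M=\Gamma(M)$ by $M^{-1}$ and taking traces gives
$$n=\mu\operatorname{tr}M^{-1}+\sum_i\varphi(\ell_i). \tag{3}$$

### 3.1 Privacy analysis

A new row lowers the leverage of the other rows. This raises their weights, which lowers leverages again. Identity (3) bounds the whole cascade, however many rows take part in it.

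**Lemma 5** (Stability). *Let $M'$ be the matrix obtained after adding a row $a_0$. Put $D=M'-M$ and $K=e/\theta$. Then*
$$D\succeq0,\qquad\operatorname{tr}D\le K,\qquad\operatorname{tr}(M'^{-1}D)\le K\tau .$$

*Proof.* By induction, each iterate for the larger data set dominates the corresponding iterate for the smaller one. Hence $M'\succeq M$. For the old rows $i\ge1$, it follows that $\ell_i'\le\ell_i$ and $w_i'\ge w_i$. Subtracting the two instances of (3), and using $\operatorname{tr}M'^{-1}\le\operatorname{tr}M^{-1}$, we get
$$\sum_{i\ge1}\big(\varphi(\ell_i)-\varphi(\ell_i')\big)\le\varphi(\ell_0')\le e\tau .$$
For $t<\tau$ we have $\psi'(t)=0$. For $t>\tau$ we have $-t\psi'(t)=\frac{1-\theta}\theta\varphi'(t)$. Therefore
$$\max(\tau,\ell_i')(w_i'-w_i)\le\int_{\ell_i'}^{\ell_i}-t\psi'(t)\,dt\le\frac{1-\theta}\theta\big(\varphi(\ell_i)-\varphi(\ell_i')\big).$$
The left sides thus sum to at most $e\tau(1-\theta)/\theta$. Now
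$$D=w_0'a_0a_0^T+\sum_{i\ge1}(w_i'-w_i)a_ia_i^T .$$
So $\operatorname{tr}D\le1+e(1-\theta)/\theta\le K$, and $\operatorname{tr}(M'^{-1}D)\le e\tau+e\tau(1-\theta)/\theta=K\tau$. □

**Lemma 6** (Privacy guarantee). *Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof.* Let $F'=M'^2+M'/\tau$. Then
$$F'-F=M'D+DM'-D^2+D/\tau .$$
We have $\|F'^{-1/2}M'\|_2\le1$ and $F'^{-1}\preceq\tau M'^{-1}$. Lemma 5 gives
$$\|DF'^{-1/2}\|_F^2\le\tau\|D\|_2\operatorname{tr}(M'^{-1}D)\le(K\tau)^2,$$
$$\tau^{-1}\|F'^{-1/2}DF'^{-1/2}\|_F\le\operatorname{tr}(M'^{-1}D)\le K\tau .$$
Hence $\|F'^{-1/2}(F'-F)F'^{-1/2}\|_F\le3K\tau+(K\tau)^2$. Since $K\tau=ec/(\sqrt k\Delta)$, Lemma 3 applies when the constant in Step 1 is small enough. So Step 3 is $(\epsilon/2,\delta/2)$-private, and composition with Step 4 proves the claim. □

### 3.2 Utility analysis

**Lemma 7.** *The basis $B$ satisfies*
$$\mathbb E\|A(I-BB^T)\|_F^2\le(\alpha_0+2)\rho+\big(k+\sqrt{2kn/\alpha_0}\big)/\tau .$$

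*Proof.* Let $H=M-\mu I=\sum_iw_ia_ia_i^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Since $H\preceq A^TA$, we have $\sum_{j>k}\lambda_j\le\rho$.

We first bound the cost of reweighting. A row with $w_i<1$ has $\varphi(\ell_i)>\tau$, so
$$\operatorname{tr}(A^TA-H)\le\frac1\tau\sum_i\varphi(\ell_i)=\frac1\tau\sum_j\frac{\lambda_j}{\lambda_j+\mu}\le\frac k\tau+\alpha_0\rho. \tag{4}$$

Next we work in the eigenbasis of $H$. The eigenvalues of $F$ are $f_j=f_0+\lambda_jq_j$, where
$$f_0=\mu^2+\mu/\tau\le\frac2{\alpha_0\tau^2},\qquad q_j=\lambda_j+2\mu+1/\tau .$$
The samples are the columns of $F^{1/2}\Omega$ for a standard Gaussian matrix $\Omega$. Let $\Omega_1$ consist of its first $k$ rows.

For $i\le k$, the vector $f_i^{-1/2}F^{1/2}\Omega\,\Omega_1^+e_i$ lies in the sampled span and agrees with $e_i$ in the first $k$ coordinates. By (F1), $\mathbb E\|\Omega_1^+e_i\|^2=1/k$. The other rows of $\Omega$ are independent of $\Omega_1$, so
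$$\mathbb E\|(I-BB^T)e_i\|^2\le\min\Big(1,\frac{\sum_{j>k}f_j}{kf_i}\Big)\le\min\Big(1,\frac{nf_0+\rho q_i}{kf_i}\Big).$$
Since $f_i\ge\lambda_iq_i\ge\lambda_i^2$, multiplying by $\lambda_i$ gives at most $\rho/k+\sqrt{nf_0/k}$. Summing over $i\le k$ and adding the tail,
$$\mathbb E\operatorname{tr}\big(H(I-BB^T)\big)\le2\rho+\sqrt{knf_0}.$$
Adding (4) completes the proof. □

*Proof of Theorem 4.* The final residual is $\|A(I-BB^T)\|_F^2$ plus the residual of Step 4 on $AB$. Since $\rho_k(AB)\le\rho$, the latter has expectation at most $\rho+Ck^{3/2}\Delta$. Now apply Lemma 7, note that $\alpha_0+3\le\alpha$, and substitute the value of $\tau$. □

## 4 Private Subspace Computation with Extra Dimensions

**Theorem 8.** *For all $k\le n/2$, $1\le r\le n-k$ and $\alpha\ge1$, there is an $(\epsilon,\delta)$-private $(\alpha,\beta)$-accurate mechanism with $\beta\le C\Phi\Delta\ln(en)$.*

We treat $r\ge k$ and $r<k$ separately.

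### 4.1 Discarding at least $k$ dimensions

It suffices to look for the discarded directions inside a random subspace of dimension $n'=r+k\le2r$. Projecting onto it reduces the dimension, the row norms and the residual together.

Draw $R$ as in (F2). Put $b_i=Ra_i$ and $\tilde b_i=b_i/\max(\nu,\|b_i\|)$. Apply Theorem 4 to the rows $\tilde b_i$, with a slack $\alpha'\ge1$ chosen below, and call its additive error $\beta'$. Let $\tilde P$ be the projector onto the complement of its output in $\mathbb R^{n'}$, and set $P=R^T\tilde PR$. This is private, since $R$ is independent of the data and each row is transformed separately.

Let $V$ be an orthonormal basis of the best rank-$k$ subspace for $A$, and let $a_i^\perp=(I-VV^T)a_i$. Define
$$Y=\nu^2+2\|RV\|_2^2,\qquad Z=\sum_i\|Ra_i^\perp\|^2 .$$
We have $\max(\nu^2,\|b_i\|^2)\le Y+2\|Ra_i^\perp\|^2$ and $\|\tilde b_i\|\le1$. Hence
$$\|AP\|_F^2\le Y\sum_i\|\tilde P\tilde b_i\|^2+2Z .$$
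The column span of $RV$ shows that the optimal residual of the rows $\tilde b_i$ is at most $Z/\nu^2$. Therefore
$$\mathbb E\big[\|AP\|_F^2\mid R\big]\le Y(\alpha'Z/\nu^2+\beta')+2Z .$$
By (F2) and Minkowski's inequality, $\mathbb EY^2\le C\nu^4$ and $\mathbb EZ^2\le3\nu^4\rho^2$. Cauchy–Schwarz now gives, for an absolute constant $C_1$,
$$\mathbb E\|AP\|_F^2\le C_1\nu^2(\alpha'\rho+\beta').$$

If $\alpha\ge C_1\nu^2$, take $\alpha'=\alpha/(C_1\nu^2)$. Then $\nu^2\le2r/n$ and $n'/\alpha'\le4C_1r^2/(\alpha n)$, which gives the claimed bound.

Otherwise $\alpha<C_1$ and $r>n/(2C_1)$, so $k\sqrt n\le C\Phi$. In this case use Theorem 2 and enlarge its output to dimension $n-r$ by any fixed rule.

### 4.2 Discarding fewer than $k$ dimensions

If $r>n/48$, then again $k\sqrt n\le C\Phi$ and Theorem 2 suffices. So assume $r\le n/48$. Here we sample the discarded directions directly.

Adding a row changes $\rho$ by at most one. A shifted truncated Laplace mechanism [11] therefore releases, with $(\epsilon/2,\delta/2)$-privacy, a number $\hat\rho$ that always lies in $[\rho,\rho+C\Delta]$. Set
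$$\mu=4\hat\rho/n+C\sqrt r\Delta,\qquad F=\mu(A^TA+\mu I)^{-1}.$$
Let $P$ project onto the span of $r$ independent samples from $\mathcal N(0,F)$.

For fixed $\mu$, adding a row $a$ gives $F^{-1/2}F'F^{-1/2}=(I+F^{1/2}aa^TF^{1/2}/\mu)^{-1}$. This is within $1/\mu$ of $I$ in Frobenius norm. Privacy follows from Lemma 3 and composition.

For utility, work in the eigenbasis of $A^TA$, where $F$ has entries $f_j=\mu/(\sigma_j^2+\mu)$. At most $k+\rho/\mu\le3n/4$ of the values $\sigma_j^2$ exceed $\mu$. So at least $n/4$ of the $f_j$ are at least $1/2$.

Let $x_j\sim\mathcal N(0,f_jI_r)$ be the rows of the sample matrix. By (F1),
$$\mathbb EP_{jj}\le\mathbb E\,x_j^T\Big(\sum_{l\ne j}x_lx_l^T\Big)^{-1}x_j\le\frac{2rf_j}{n/4-r-2}\le\frac{16rf_j}n .$$
It follows that
$$\mathbb E\|AP\|_F^2\le\frac{16r}n(k\mu+\rho)\le\frac{48r}n\rho+C\frac{kr^{3/2}}n\Delta .$$
Since $48r\le n$, this completes the proof of Theorem 8. □

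### 4.3 Exactly low-rank data

For contrast with the lower bounds, we record a simple variant of the exponential mechanism. It makes no general-position assumption and need not be efficient. Related results appear in [20, 16].

**Proposition 9.** *There is an $(\epsilon,\delta)$-private mechanism that, whenever $\operatorname{rank}A\le k$, outputs a subspace of dimension at most $k$ containing all but $O(k\ln((m+1)/\delta)/\epsilon)$ rows in expectation.*

*Proof.* Choose a set $S$ of rows with probability proportional to $\epsilon^{|S|}\delta^{\dim\operatorname{span}S}$, and output its span. Let $Z$ be the total weight.

Adding a row $a$ keeps every set $S$ and creates the sets $S\cup\{a\}$. If $a\in\operatorname{span}S$, the new set has the same span and $\epsilon$ times the weight. The other new sets have total weight at most $\epsilon\delta Z$. The new total lies in $[Z,(1+\epsilon)Z]$, and both privacy inequalities follow.

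If $\operatorname{rank}A\le k$, then $Z\ge\delta^k(1+\epsilon)^m$ and there are at most $(m+1)^k$ possible spans. A span that misses at least $t$ rows has weight at most $(1+\epsilon)^{m-t}$. So the output misses $t$ or more rows with probability at most $((m+1)/\delta)^k(1+\epsilon)^{-t}$. Summing this tail gives the claim. □

## 5 Lower Bounds

**Theorem 10.** *Let $k\le n/2$, $1\le r\le n-k$, $\alpha\ge1$ and $\delta\le c\epsilon/n^2$. Every $(\epsilon,\delta)$-private $(\alpha,\beta)$-accurate mechanism has*
$$\beta\ge c\,\frac{kr}{\epsilon n}\left(\frac{\sqrt{\min(k,r)}}{\ln^4(2\alpha n)}+\frac r{\sqrt{\alpha n}}\right).$$

We start with a bound that handles small cases. Let $A$ consist of $m=\lceil1/\epsilon\rceil$ copies of a uniformly random unit vector $v$, so that $\rho=0$. Comparing with the empty input by $m$ applications of (1) gives $\mathbb E\|Pv\|^2\ge e^{-2}r/n-m\delta$. Hence
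$$\beta\ge c\,r/(\epsilon n). \tag{5}$$

### 5.1 Fingerprinting across one step

All remaining instances have the following form. Fix a positive diagonal matrix $\Lambda$ with entries $\lambda_1\ge\dots\ge\lambda_n$. Draw a Haar orthogonal matrix $U$ and put $\Sigma=U\Lambda U^T$. The rows are $a_i=U\Lambda^{1/2}z_i$ for independent standard Gaussian vectors $z_1,\dots,z_m$. Let $O$ be the output of an $(\epsilon,\delta)$-private mechanism on these rows, where $\delta\le\epsilon/n^2$.

**Lemma 11.** *Let $S,T$ be disjoint sets of coordinates on which $\Lambda$ takes constant values $\lambda_S\ge\lambda_T$. Let $Q=Q(U,O)$ satisfy $0\preceq Q\preceq I$. Suppose that $Q(UG,O)=G^TQ(U,O)G$ for every rotation $G$ of the coordinates in $S\cup T$. Put $x_S=\mathbb E\operatorname{tr}Q_{SS}$ and $x_T=\mathbb E\operatorname{tr}Q_{TT}$. Then*
$$\big|\,|T|x_S-|S|x_T\big|\le6m\epsilon\sqrt{\lambda_S/\lambda_T}\,\big(\sqrt{x_S}+1/n\big).$$

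*Proof.* Fix $p\in S$ and $q\in T$, and let $J=e_pe_q^T-e_qe_p^T$. Hold the rows and the output fixed, and replace $U$ by $Ue^{tJ}$.

At $t=0$, the derivative of $Q_{pq}$ is $Q_{pp}-Q_{qq}$. The derivative of the log-likelihood of the rows is $-\omega\sum_iz_{ip}z_{iq}$, where $\omega=\sqrt{\lambda_S/\lambda_T}-\sqrt{\lambda_T/\lambda_S}$. Invariance of Haar measure therefore gives
$$\mathbb E[Q_{pp}-Q_{qq}]=\omega\sum_i\mathbb E[Q_{pq}z_{ip}z_{iq}].$$
Summing over $p$ and $q$,
$$|T|x_S-|S|x_T=\omega\sum_i\mathbb E\big[z_{iS}^TQ_{ST}z_{iT}\big]. \tag{6}$$

Fix $i$. Let $O'$ be the output with row $i$ removed, and put $Q'=Q(U,O')$. Then $z_i$ is independent of $Q'$. So $z_{iS}^TQ'_{ST}z_{iT}$ has mean zero and expected absolute value at most $\mathbb E\|Q'_{ST}\|_F$.

Apply (2) conditionally on $U$ and the rows, with $b=\|z_i\|^2/2$. Then apply (1) to $\|Q'_{ST}\|_F\le\sqrt n$. This gives
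$$\big|\mathbb E[z_{iS}^TQ_{ST}z_{iT}]\big|\le2\epsilon\,\mathbb E\|Q'_{ST}\|_F+\delta n\le6\epsilon\,\mathbb E\|Q_{ST}\|_F+3\delta n .$$
Finally, $Q^2\preceq Q$ implies $\|Q_{ST}\|_F^2\le\operatorname{tr}Q_{SS}$, so $\mathbb E\|Q_{ST}\|_F\le\sqrt{x_S}$. Substituting in (6) and using $\delta n\le\epsilon/n$ proves the lemma. □

A mechanism as in Definition 1 expects rows in the unit ball. We give it the rows $\tilde a_i=a_i/\sqrt{1+\|a_i\|^2}$. The composed mechanism is private, so Lemma 11 applies to it.

**Lemma 12.** *If $\operatorname{tr}\Lambda\le1$, then a private $(\alpha,\beta)$-accurate mechanism run on the rows $\tilde a_i$ satisfies*
$$\beta\ge m\Big(\tfrac1{30}\,\mathbb E\operatorname{tr}(P\Sigma)-\delta-\alpha\sum_{j>k}\lambda_j\Big).$$

*Proof.* Fix $U$. For a fixed projector $P$ and a fresh $a\sim\mathcal N(0,\Sigma)$, let $\chi(P)=\mathbb E\|P\tilde a\|^2\in[0,1]$. Gaussian fourth moments give
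$$\mathbb E\big[\|Pa\|^2(1+\|a\|^2)\big]=(1+\operatorname{tr}\Sigma)\operatorname{tr}(P\Sigma)+2\operatorname{tr}(P\Sigma^2)\le4\operatorname{tr}(P\Sigma).$$
By Cauchy–Schwarz, $\chi(P)\ge\operatorname{tr}(P\Sigma)/4$.

Let $P'$ be the output without row $i$. Two applications of (1) give
$$\mathbb E\|P\tilde a_i\|^2\ge e^{-1}\big(\mathbb E\chi(P')-\delta\big)\ge e^{-2}\,\mathbb E\chi(P)-\delta .$$
The first $k$ columns of $U$ show that the expected optimal residual is at most $m\sum_{j>k}\lambda_j$. Sum over $i$ and use $4e^2<30$. □

### 5.2 Lower bound for a cliff

Let $\gamma^2=r/(500\alpha n)$. Let $\Lambda$ equal $1/(2k)$ on the set $S$ of the first $k$ coordinates, and $\gamma^2/n$ on the remaining set $T$. Take $m=\lfloor k\gamma\sqrt r/(12\epsilon)\rfloor$ and $Q=U^TPU$, so that $x_T=r-x_S$.

If $x_S<kr/(2n)$, Lemma 11 would give
$$\frac{kr}2<kr-nx_S\le6m\epsilon\cdot\frac{\sqrt{n/(2k)}}\gamma\cdot2\sqrt{\frac{kr}{2n}}=\frac{6m\epsilon\sqrt r}\gamma\le\frac{kr}2,$$
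a contradiction. So $x_S\ge kr/(2n)$ and $\mathbb E\operatorname{tr}(P\Sigma)\ge r/(4n)$.

Since $\alpha\sum_{j>k}\lambda_j\le r/(500n)$, Lemma 12 gives $\beta\ge c\,mr/n$. By (5) we may replace $m$ by $m+1$. Thus
$$\beta\ge c\,\frac{kr}{\epsilon n}\cdot\frac r{\sqrt{\alpha n}} . \tag{7}$$

### 5.3 Lower bound for a staircase

Let $Ld\le n/2$, and split the first $Ld$ coordinates into consecutive blocks $S_1,\dots,S_L$ of size $d$. The *$(d,L)$-staircase* is the matrix $\Lambda$ that equals $4^{-j}/d$ on $S_j$ and $4^{-L}/d$ on all later coordinates. In particular, $S_L$ lies in the bottom eigenspace. Write $U_j$ for the columns of $U$ indexed by $S_j$.

Crossing the whole drop at once in Lemma 11 would cost a factor $2^{L-1}$. Crossing it step by step costs only $O(L)$.

**Lemma 13.** *Suppose $Q$ satisfies the hypotheses of Lemma 11 for each pair $S_j,S_{j+1}$, and put $x_j=\mathbb E\operatorname{tr}Q_{S_jS_j}$. Let $0<\eta<1$. If*
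$$\max_jx_j\ge X_0\ge1/n^2\qquad\text{and}\qquad m\le\frac{\eta d\sqrt{X_0}}{24L\epsilon},$$
*then $x_1\ge(1-\eta)X_0$.*

*Proof.* Let $X=\max_jx_j$. Lemma 11 gives $d\,|x_j-x_{j+1}|\le24m\epsilon\sqrt X$ for every $j<L$. Summing, $X-x_1\le\eta\sqrt{X_0X}\le\eta X$. □

**Theorem 14** (Non-adjacent gaps). *Let $\delta\le\epsilon/n^2$, $0<\eta<1$ and $1\le r\le n$. Suppose an $(\epsilon,\delta)$-private mechanism receives*
$$m\le\frac{\eta\,d^{3/2}\sqrt{r/n}}{24L\epsilon}$$
*samples from a randomly rotated $(d,L)$-staircase and outputs a rank-$r$ projector $P$. Then $\mathbb E\|PU_1\|_F^2\ge(1-\eta)\,dr/n$.*

A uniformly random projector attains $dr/n$. So the mechanism discards nearly as much of the top eigenspace as one that ignores the data.

*Proof.* Take $Q=U^TPU$. The $n$ numbers $\mathbb EQ_{pp}$ sum to $r$. By symmetry, those in the bottom eigenspace all equal $x_L/d$. Hence $\max_jx_j\ge dr/n$, and Lemma 13 applies. □

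**Corollary 15** (Coarse covariance estimation). *Let $\alpha\ge1$, $L=\lceil\log_4\alpha\rceil+3\le n/2$ and $\delta\le\epsilon/n^2$. Suppose an $(\epsilon,\delta)$-private mechanism, given $m$ samples from any $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq64\alpha I$, outputs $\widehat\Sigma$ with $\Sigma\preceq\widehat\Sigma\preceq\alpha\Sigma$ with probability at least $2/3$. Then*
$$m\ge\frac{c\,n^{3/2}}{\epsilon L^{5/2}} .$$

The output $64\alpha I$ achieves the factor $64\alpha$ with no samples at all.

*Proof.* Take the staircase with $d=\lfloor n/(2L)\rfloor$, rescaled so that its least eigenvalue is one. Its largest eigenvalue is then $4^{L-1}\in[16\alpha,64\alpha]$. Rescaling does not affect Theorem 14.

Let $P$ project onto the bottom $r=\lceil n/2\rceil$ eigenvectors of $\widehat\Sigma$. When the mechanism succeeds, every unit vector $w$ in the range of $P$ satisfies
$$16\alpha\|U_1^Tw\|^2\le w^T\Sigma w\le\lambda_{n-r+1}(\widehat\Sigma)\le\alpha\lambda_{n-r+1}(\Sigma)=\alpha .$$
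So $\|PU_1\|_F^2\le d/16$ on success. Overall,
$$\mathbb E\|PU_1\|_F^2\le d/16+d/3<0.9\,dr/n .$$
Theorem 14 with $\eta=0.1$ now forces $m\ge c\,d^{3/2}/(L\epsilon)$. □

### 5.4 Lower bound for every output dimension

When $r$ is much smaller than $n$, Theorem 14 is too weak to give Theorem 10. Its proof bounds $Q$ by the identity, while the nonzero eigenvalues of the relevant block of $Q$ are typically near $(d+r)/n$. We therefore rescale this block and cap its eigenvalues.

*Proof of Theorem 10.* By (7), only the first term remains. Let $L=\lceil\log_4(10^4\alpha n^3)\rceil$. If $k<L$, that term follows from (5). Otherwise take the $(d,L)$-staircase with $d=\lfloor k/L\rfloor$. It has trace at most one, and
$$\alpha\sum_{j>k}\lambda_j\le\alpha n4^{-L}\le10^{-4}/n^2. \tag{8}$$

Let $B$ be the leading $Ld\times Ld$ block of $U^TPU$, with diagonal blocks $B_j=U_j^TPU_j$. Put
$$t_0=\frac{d+r}n\le1,\qquad g(t)=\frac t{t+t_0},\qquad h=\frac{dr}{d+r}.$$
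We use $Q=g(B)$, padded with zeros. It satisfies $0\preceq Q\preceq I$. A rotation of the first $Ld$ coordinates conjugates $B$, and hence also $Q$, as Lemma 11 requires.

**Claim 16.** $\mathbb E\operatorname{tr}g(B)\ge h/7$.

*Proof.* Condition on $P$ and $U_1,\dots,U_{L-1}$. These blocks determine $\Sigma$. So $U_L$ is a uniformly random orthonormal $d$-frame in the bottom eigenspace, whose dimension $N$ is at least $n/2$.

Let $\bar P$ be the compression of $P$ to that eigenspace, and put $s=\operatorname{tr}\bar P$. Then $\operatorname{tr}\bar P^2\le s\le r$. Distinct columns $u,u'$ of $U_L$ satisfy
$$\mathbb E(u^T\bar Pu)^2\le\frac{s^2+2s}{N(N+2)},\qquad\mathbb E(u^T\bar Pu')^2\le\frac{\mathbb E\|\bar Pu\|^2}{N-1}\le\frac s{N(N-1)} .$$
Hence, still conditionally,
$$\mathbb E\operatorname{tr}B_L=\frac{ds}N,\qquad\mathbb E\operatorname{tr}B_L^2\le\frac{ds(r+d+2)}{N^2}\le4t_0\frac{ds}N .$$
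Cauchy–Schwarz gives $(\mathbb E\operatorname{tr}B_L)^2\le\mathbb E\operatorname{tr}g(B_L)\cdot\mathbb E\operatorname{tr}(B_L^2+t_0B_L)$. It follows that
$$\mathbb E\operatorname{tr}g(B_L)\ge\frac{ds}{5Nt_0}\ge\frac{ds}{5(d+r)} .$$

By eigenvalue interlacing, $\operatorname{tr}g(B)\ge\operatorname{tr}g(B_L)$. Also $s\ge r-\operatorname{tr}B\ge r-2\operatorname{tr}g(B)$, because $t\le2g(t)$ on $[0,1]$. Removing the conditioning, $y=\mathbb E\operatorname{tr}g(B)$ satisfies $y\ge h/5-2y/5$. This proves the claim. □

By the claim, $\max_jx_j\ge X_0:=h/(7L)$. Since $h\ge1/2$ and $n\ge2L\ge14$, we have $X_0\ge1/n^2$. Take
$$m=\Big\lfloor\frac{d\sqrt{X_0}}{48L\epsilon}\Big\rfloor .$$
Lemma 13 with $\eta=1/2$ gives $x_1\ge h/(14L)$. Since $B\succeq t_0\,g(B)$,
$$\mathbb E\operatorname{tr}(P\Sigma)\ge\frac{\mathbb E\operatorname{tr}B_1}{4d}\ge\frac{t_0x_1}{4d}\ge\frac r{56Ln} .$$

Lemma 12, together with (8), $L\le n/2$ and $\delta\le c/n^2$, now gives $\beta\ge c\,mr/(Ln)$. By (5) we may again replace $m$ by $m+1$. Finally, $d\ge k/(2L)$ and $h\ge\min(k,r)/(4L)$. Therefore
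$$\beta\ge c\,\frac{kr\sqrt{\min(k,r)}}{\epsilon nL^4},$$
and $L=O(\ln(2\alpha n))$ completes the proof. □

## A Missing Proof from Section 2

*Proof of Lemma 3.* Take the two laws in either order. After a linear change of variables, their covariances are $\operatorname{diag}(1+s_j)$ and $I$, with $\|s\|_2\le2c/(\sqrt t\Delta)\le1/2$. Under the first law, the log-likelihood ratio of $t$ samples is
$$\frac12\sum_{l\le t}\sum_j\big(s_jg_{jl}^2-\ln(1+s_j)\big),$$
where the $g_{jl}$ are independent standard Gaussians. Its mean is at most $t\|s\|_2^2/2$.

Apply the chi-squared tail bounds of [8, Lemma 1] separately to the positive and the negative $s_j$. With probability at least $1-\delta/2$, the ratio exceeds its mean by at most
$$C\|s\|_2\big(\sqrt{t\ln(4/\delta)}+\ln(4/\delta)\big).$$
For small enough $c$ the total is at most $\epsilon/2$, which proves the lemma. □
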